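# Optimal in Both Oracles: Accelerated Newton Frank–Wolfe Methods over Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a convex function with a $\nu$-Hölder Hessian over a compact convex set given by a linear minimization oracle (LMO). For strongly convex objectives, Takahashi and Takeda recently combined global linear convergence with local Q-order $1+\nu$. Their fast phase has an LMO bound of $O(\epsilon^{-2(1+\nu)})$. We give a method that keeps this local order and needs only $O(\epsilon^{-1})$ LMO calls in total. From any feasible point, it makes $O(\kappa^{2/(4+3\nu)}+\log\log\epsilon^{-1})$ second-order oracle calls, where $\kappa$ is the second-order condition number. Without strong convexity, it makes $O(\epsilon^{-2/(4+3\nu)})$ such calls. No smoothness constant is required as input. For Lipschitz Hessians, the bounds for both oracles match known lower bounds. When the third derivative is Hölder continuous, a variant has R-order above two, and up to $1+\sqrt2$.

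## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X} f(x),\tag{1}$$
where $\mathcal X\subset\mathbb R^n$ is compact and convex with diameter at most $D>0$. The function $f$ is twice differentiable near $\mathcal X$, and for some $0\le\mu\le L$,
$$\mu I\preceq\nabla^2f(x)\preceq LI\qquad(x\in\mathcal X).\tag{2}$$
We fix a minimizer $x^\star$ and write $f^\star=f(x^\star)$.

Two oracles are available. The *linear minimization oracle* (LMO) minimizes a linear function over $\mathcal X$. The *second-order oracle* (SO) returns $f$, $\nabla f$ and $\nabla^2f$ at a point of $\mathcal X$. We count both, including all calls made in inner loops and rejected trials.

**Related Work.** The Frank–Wolfe method (FW) of Frank and Wolfe (1956) reaches accuracy $\epsilon$ with $O(LD^2/\epsilon)$ LMO calls, which is optimal in high dimension (Jaggi, 2013; Lan, 2013). Conditional gradient sliding (CGS) keeps this count while using fewer gradients (Lan and Zhou, 2016), and Takahashi (2026) gave an adaptive version.

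Several methods use Hessians. The contracting Newton method of Doikov and Nesterov (2023) needs $O(\epsilon^{-1/2})$ SO calls and $O(\epsilon^{-1})$ LMO calls. Liu et al. (2022) proved a local linear rate for self-concordant objectives. Carderera and Pokutta (2020) proved local quadratic convergence on polytopes under strict complementarity. The closest work is the damped Newton FW method (DNFW) of Takahashi and Takeda (2026). For $\mu>0$, it converges linearly on every compact convex set. After a switch to full steps, it has Q-order $1+\nu$ for a $\nu$-Hölder Hessian and Q-order two for a Hölder third derivative.

If subproblems can be solved exactly, the scheme of Monteiro and Svaiter (2013) needs $O(\epsilon^{-2/7})$ iterations for Lipschitz Hessians. Carmon et al. (2022) and Kovalev and Gasnikov (2022) removed its bisection search, and Agafonov et al. (2026) treated inexact Hessians adaptively. Lower bounds are due to Arjevani et al. (2019); see Bai and Bullins (2024) for Hölder classes.

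**Limitations of Existing Methods.** The methods above with $O(\epsilon^{-1})$ LMO bounds guarantee at best a linear rate in derivative evaluations. DNFW is superlinear, but its LMO bound after switching is $O(\epsilon^{-2(1+\nu)})$, which is $O(\epsilon^{-4})$ in the quadratic case. Its global rate is not accelerated and deteriorates with $L/\mu$. Its accuracy and switching rules also use $\mu$, $L$ and the Hölder constants. This leaves a question:

> *Can one projection-free method be optimal in the number of second-order calls and in the number of LMO calls at the same time?*

**Contributions.** We show that it can.

- **Optimal LMO complexity.** Our method makes $O(1+LD^2/\epsilon)$ LMO calls, with an absolute constant (Theorem 4).
- **Optimal global convergence.** Let $H$ be the Hölder constant and $\kappa=HD^\nu/\mu$. For fixed $\nu$, the same run makes $O(\kappa^{2/(4+3\nu)}+\log\log\epsilon^{-1})$ SO calls, regardless of $L$. For $\mu=0$ it makes $O(\epsilon^{-2/(4+3\nu)})$ calls (Theorem 4).
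- **Local convergence.** Q-order $1+\nu$ holds without a precomputed switching threshold (Theorem 5). A $\sigma$-Hölder third derivative gives R-order $\min\{2+\sigma,1+\sqrt2\}$, with one gradient and one Hessian per iteration (Theorem 6).
- **Fewer inputs.** The method does not need $L$, $H$ or $\nu$. At some cost, it can also dispense with $\mu$ (Theorem 7).

These SO rates are familiar from methods with exact subproblem solves. To our knowledge, they had not been attained within the optimal LMO budget. Table 1 gives a comparison.

*Table 1. Orders of the oracle counts over general compact convex sets. Second-order methods are shown for Lipschitz Hessians. Most problem constants are suppressed.*

| Algorithm | $f$ | Gradient or SO calls | LMO calls |
|---|---|---|---|
| CGS, contracting Newton | convex | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ |
| **Algorithm 2** | convex | $\epsilon^{-2/7}$ | $\epsilon^{-1}$ |
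| Restarted CGS | strongly convex | $\sqrt{L/\mu}\,\log\epsilon^{-1}$ | $\epsilon^{-1}$ |
| DNFW, global rule | strongly convex | $\log\epsilon^{-1}$ | $\epsilon^{-1}\log\epsilon^{-1}$ |
| DNFW, after switching | strongly convex | $\log\log\epsilon^{-1}$ | $\epsilon^{-4}$ |
| **Algorithm 2**, whole run | strongly convex | $\kappa^{2/7}+\log\log\epsilon^{-1}$ | $\epsilon^{-1}$ |

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm or its operator norm. When $\mu=0$, terms with $\mu$ in a denominator are omitted from minima. From here on, $O(\cdot)$ hides only absolute constants unless stated otherwise.

## 2 Proposed Method: Accelerated Newton Frank–Wolfe Method

The method maintains an upper bound $\Delta_k$ on $f(x_k)-f^\star$. Each iteration tries a full Newton step. If that step does not certifiably halve the bound, an accelerated routine halves it instead.

**FW Inner Loop.** For $B\succeq0$ and $u\in\mathcal X$, define
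$$Q(w)=\langle h,w-u\rangle+\tfrac12\langle B(w-u),w-u\rangle,\qquad G(w)=\max_{v\in\mathcal X}\langle\nabla Q(w),w-v\rangle .$$
The routine $\mathtt{FW}(h,B,u,\eta)$ applies FW with exact line search to $Q$, starting at $u$. It returns the first iterate with $G(w)\le\eta$ and makes no SO calls.

By Jaggi (2013, Theorem 2), for each $j\ge2$ one of the iterates $w_1,\dots,w_j$ has gap at most $\frac{27}{4}\|B\|D^2/(j+2)$. For $\eta>0$, the number of LMO calls is therefore at most
$$3+7\|B\|D^2/\eta.\tag{3}$$

**Certified Newton Step.** Fix an exponent $s>0$, by default $s=2$. Given $x\in\mathcal X$, an *anchor* $c\in\mathcal X$ and $\eta\ge0$, the routine $\mathtt{Newton}(x,c,\eta)$ runs the inner loop with $(h,B,u)=(\nabla f(x),\nabla^2f(c),x)$. It uses the stopping test
$$G(w)\le\max\{\eta,\tau(\|w-x\|)\},\qquad \tau(r)=\frac{\mu r^2}{4}\Big(\frac rD\Big)^s.\tag{4}$$
Tests relative to the step length also appear in Gonçalves and Melo (2017). The routine returns its final point $y$ and the number
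$$\Gamma=G(y)+\min\Big\{D\|e\|,\frac{\|e\|^2}{2\mu}\Big\},\qquad e=\nabla f(y)-\nabla f(x)-\nabla^2f(c)(y-x).\tag{5}$$
The next result is proved in Appendix A.

**Proposition 1.** *If $\mu+\eta>0$, then $\mathtt{Newton}(x,c,\eta)$ terminates and $f(y)-f^\star\le\Gamma$. If $\eta>0$, it makes at most $3+7LD^2/\eta$ LMO calls.*

**Accelerated Halving Step.** Algorithm 1 builds on the relative error test of Monteiro and Svaiter (2013) and an extragradient update as in Nemirovski (2004). Following Carmon et al. (2022), it keeps the extrapolated point after a rejection and reduces the weight of the step. As in CGS and the contracting Newton method, trial points lie in a contracted copy of $\mathcal X$.

---

**Algorithm 1:** $\mathtt{Halve}(x,\Delta,R)$

Set $\Lambda=R^2/\Delta$, $\bar x_0=v_0=x$ and $\gamma_1=1$. For $i=1,2,\dots$:

1. Set $z_i=(1-\gamma_i)\bar x_{i-1}+\gamma_iv_{i-1}$ and $\xi_i=\gamma_iR^2/28$.
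2. For $t=\gamma_i,\gamma_i/2,\gamma_i/4,\dots$, compute
$$w=\mathtt{FW}\big(t\Lambda\nabla f(z_i),\ I+t\gamma_i\Lambda\nabla^2f(z_i),\ v_{i-1},\ \xi_i\big),\qquad y=(1-\gamma_i)\bar x_{i-1}+\gamma_iw .$$
Let $(t_i,w_i,y_i)$ be the first trial satisfying
$$t\Lambda\,\|\nabla f(y)-\nabla f(z_i)-\nabla^2f(z_i)(y-z_i)\|\le\tfrac12\|w-v_{i-1}\|.\tag{6}$$
3. Set $v_i=\mathtt{FW}(t_i\Lambda\nabla f(y_i),I,v_{i-1},\xi_i)$.
4. Let $\bar x_i$ be whichever of $\bar x_{i-1}$ and $y_i$ has the smaller objective value.
5. If $t_1+\dots+t_i\ge3$, return $\bar x_i$. Otherwise set $\gamma_{i+1}=\min\{1,2t_i\}$.

---

The tolerances are what keep the LMO count optimal. Since $\xi_i$ is proportional to $\gamma_i$, the total error stays bounded however many iterations occur. Since $\xi_i$ is fixed while $t$ decreases, the Hessian-dependent cost of successive trials decreases geometrically. The whole routine then has the same LMO bound as a single FW solve to accuracy $\Delta$.

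**Outer Loop.** The choice $\epsilon=0$ runs the method without a target accuracy.

---

**Algorithm 2:** Accelerated Newton FW Method

**Input:** $x_{\rm in}\in\mathcal X$, $D$, $\mu\ge0$ and $\epsilon\ge0$, with $\mu+\epsilon>0$.

Set $(x_0,\Delta_0)=\mathtt{Newton}(x_{\rm in},x_{\rm in},\epsilon/4)$. If $0<\epsilon<\Delta_0$, set $\ell=\lceil\log_2(\Delta_0/\epsilon)\rceil$. Otherwise set $\ell=1$. For $k=0,1,\dots$:

1. If $\Delta_k\le\epsilon$, return $x_k$.
2. Set $R_k=\min\{D,\sqrt{2\Delta_k/\mu}\}$ and $\eta_k=\frac14\min\{\Delta_k,\ell\epsilon\}$.
3. Choose $c_k\in\mathcal X$ with $\|c_k-x_k\|\le R_k$, by default $c_k=x_k$. Compute $(y,\Gamma)=\mathtt{Newton}(x_k,c_k,\eta_k)$.
4. If $\Gamma\le\Delta_k/2$, set $(x_{k+1},\Delta_{k+1})=(y,\Gamma)$. Otherwise set $x_{k+1}=\mathtt{Halve}(x_k,\Delta_k,R_k)$ and $\Delta_{k+1}=\Delta_k/2$.

---

## 3 Convergence Analysis

### 3.1 Global Convergence

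The following assumption is in force for the rest of the paper.

**Assumption H.** For some $H\ge0$ and $\nu\in(0,1]$,
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\nu\qquad(x,y\in\mathcal X).$$
The exponent in (4) satisfies $s\ge2\nu$, as the default $s=2$ always does.

This covers every problem in the global and local convergence theorems of Takahashi and Takeda (2026). Their hypotheses give (2) with $\mu>0$. Their case $p=2$ gives $H=L^{1+\nu/2}L_{2,\nu}$, where $L_{2,\nu}$ is their local-norm Hölder constant. Their case $p=3$ gives a Lipschitz Hessian.

Put $\alpha=2/(4+3\nu)$. For $\mu>0$, also put
$$\kappa=\frac{HD^\nu}{\mu},\qquad \rho_*=\frac{D}{\max\{1,\kappa\}^{1/\nu}},\qquad \Delta_*=\frac{\mu\rho_*^2}{2},\qquad\bar\Delta=2^{-14/\nu}\Delta_* .$$
These quantities are used only in the analysis. We first bound the two subroutines, with proofs in Appendices B.1 and B.2.

**Proposition 2 (Halving step).** *Let $x\in\mathcal X$, $\Delta>0$, $0<R\le D$ and $\Lambda=R^2/\Delta$. Let $\rho\ge R$ satisfy $\|x-x^\star\|\le\rho$ and $\Lambda(f(x)-f^\star)\le\rho^2$. Then $\mathtt{Halve}(x,\Delta,R)$ returns $x^+\in\mathcal X$ with $f(x^+)\le f(x)$ and*
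$$3\big(f(x^+)-f(u)\big)\le f(x)-f(x^+)+\frac\Delta2\Big(1+\frac{\|x-u\|^2}{R^2}\Big)\qquad(u\in\mathcal X).\tag{7}$$
*It makes $O\big(1+\min\{(\Lambda H\rho^\nu)^\alpha,\sqrt{\Lambda L}\}\big)$ SO calls and $O(D^2/R^2+LD^2/\Delta)$ LMO calls.*

**Lemma 3 (Newton step).** *Let $\mu>0$ and $0\le\rho\le\rho_*$. Suppose that $\|x-x^\star\|\le\rho$, $\|c-x\|\le\rho$ and $\eta\le\mu\rho^2$. Then the output of $\mathtt{Newton}(x,c,\eta)$ satisfies*
$$\Gamma\le\eta+2^{11}\mu\rho^2(\rho/\rho_*)^{2\nu}.$$

Our main result is proved in Appendix B.3.

**Theorem 4 (Global complexity in both oracles).** *The iterates of Algorithm 2 satisfy*
$$f(x_k)-f^\star\le\Delta_k\le2^{-k}\Delta_0 .$$
*If $\epsilon>0$, the method returns a point with primal gap at most $\epsilon$, and the following bounds hold.*

*(a) The total number of LMO calls is $O(1+LD^2/\epsilon)$.*

*(b) If $\mu=0$, the total number of SO calls is*
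$$O\Big(1+\min\Big\{\Big(\frac{HD^{2+\nu}}{\epsilon}\Big)^{\frac2{4+3\nu}},\ \sqrt{\frac{LD^2}{\epsilon}}\Big\}\Big).$$

*(c) If $\mu>0$, the total number of SO calls is*
$$O\Big(\frac1\nu\Big[\min\Big\{1+\kappa^{\frac2{4+3\nu}},\ \sqrt{\frac L\mu}\,\log(2+\kappa)\Big\}+\log\log\Big(3+\frac{\mu D^2}{\epsilon}\Big)\Big]\Big).$$

**Optimality.** We compare Theorem 4 with known lower bounds, in which the dimension is unrestricted.

For the LMO, we recall the example of Jaggi (2013) and Lan (2013). Take $f=\frac L2\|\cdot\|^2$ on the standard simplex in $\mathbb R^{2(T+1)}$, scaled by $D/\sqrt2$. Start at a vertex and let the LMO return vertices. A convex combination of the starting point and $T$ answers has at most $T+1$ nonzero entries, so its gap is at least $LD^2/(8(T+1))$. Since $H=0$ here, (a) is optimal among methods that output such combinations, even if SO calls are free.

For the SO, let $\nu=1$. Arjevani et al. (2019, Theorems 1 and 2) consider deterministic methods started within distance $D/2$ of an unconstrained minimizer. They prove the lower bounds
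$$\Omega\Big(\min\Big\{\Big(\frac{HD^3}{\epsilon}\Big)^{2/7},\sqrt{\frac{LD^2}{\epsilon}}\Big\}\Big)\quad\text{and}\quad\Omega\Big(\min\Big\{\kappa^{2/7},\sqrt{\frac L\mu}\Big\}+\log\log_{18}\frac{\mu^3}{H^2\epsilon}\Big).$$
The first is for convex functions. The second is for strongly convex functions when $L/\mu$, $\kappa$ and $\mu^3/(H^2\epsilon)$ exceed absolute constants.

Both apply to (1): take $\mathcal X$ to be the ball of radius $D/2$ about the starting point, whose LMO reveals nothing about $f$. Thus (b) is optimal. Since $\mu D^2=\kappa^2\mu^3/H^2$, (c) is optimal in this range whenever $L/\mu\ge\kappa^{4/7}$. Otherwise it is within a factor $O(\log(2+\kappa))$ of optimal.

### 3.2 Local Convergence

Let $K_*$ be the first index with $\Delta_k\le\max\{\epsilon,\bar\Delta\}$. The algorithm never computes this index. The next theorem is proved in Appendix C.1.

**Theorem 5 (Q-order at least $1+\nu$).** *Let $\mu>0$ and $c_k=x_k$. Then $K_*=O(\nu^{-1}\log(2+\kappa))$. Every nonterminal iteration $k\ge K_*$ accepts the Newton step, and*
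$$f(x_{k+1})-f^\star\le2^{11}\mu\rho_*^{-2\nu}\|x_k-x^\star\|^{2+2\nu}+\ell\epsilon/2.\tag{8}$$
*In particular, if $\epsilon=0$, these iterations satisfy*
$$\|x_{k+1}-x^\star\|\le\frac{64}{\rho_*^{\nu}}\|x_k-x^\star\|^{1+\nu},\qquad f(x_{k+1})-f^\star\le\frac{2^{12}}{\Delta_*^{\nu}}\big(f(x_k)-f^\star\big)^{1+\nu}.\tag{9}$$
*If $\epsilon=0$ and $s=2\nu$, then for every $k\ge0$,*
$$f(x_k)-f^\star=O\big((1+\kappa^2)LD^2/T_k\big),\tag{10}$$
*where $T_k$ is the total number of LMO calls made to compute $x_k$.*

For a Hölder third derivative, the order guaranteed for DNFW is two. We exceed it by adapting the midpoint iteration of King (1972) and Werner (1979) to inexact constrained steps.

Set $c_0=x_0$. For $k\ge1$, let $p_k$ be the point computed by $\mathtt{Newton}(x_k,c_{k-1},\eta_k)$. Its certificate is not evaluated, so no extra SO call is needed. Choose
$$c_k=\begin{cases}(x_k+p_k)/2&\text{if }\|p_k-x_k\|\le2R_k,\\ x_k&\text{otherwise.}\end{cases}\tag{11}$$
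The following result is proved in Appendix C.2.

**Theorem 6 (R-order above two).** *Let $\mu>0$ and $\nu=1$, and suppose that $\nabla^3f$ is $\sigma$-Hölder on $\mathcal X$ for some $\sigma\in(0,1]$. Use $s=4$ and the anchors (11). Then Theorem 4 remains valid with the cost of computing $p_k$ included.*

*If $\epsilon=0$, each iteration $k>K_*$ evaluates one gradient and one Hessian, generally at different points. The iterates either reach $x^\star$ or converge to it with R-order at least*
$$q=\min\{2+\sigma,1+\sqrt2\}.$$
*That is, $\|x_k-x^\star\|\le C\theta^{q^k}$ for some $C>0$ and $\theta\in(0,1)$.*

### 3.3 Unknown Strong Convexity Constant

Suppose that $\mu=\min_{x\in\mathcal X}\lambda_{\min}(\nabla^2f(x))$ is positive but unknown. We use a guess-and-restart scheme in the spirit of Nesterov (2013). Run Algorithm 2 with $c_k=x_k$, replacing $\mu$ in the algorithm and in (4)–(5) by a guess $\hat\mu$. Start with $\hat\mu=\lambda_{\min}(\nabla^2f(x_{\rm in}))$ and make two changes:

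1. The Newton solve in iteration $k$ must satisfy $G(w)\le\Delta_k$ in addition to (4).
2. If $\mathtt{Halve}$ gives $f(x_k)-f(x_{k+1})>\Delta_k$, restart the algorithm from $x_{k+1}$ with the guess $\hat\mu/2$.

This variant takes no constant of $f$ as input. It is analyzed in Appendix D.

**Theorem 7.** *For $\epsilon>0$, the variant stops after*
$$O\big(\nu^{-1}[1+\kappa^\alpha+\log\log(3+\mu D^2/\epsilon)]\big)\ \text{SO calls}\quad\text{and}\quad O\big(\log(2+\kappa)(1+LD^2/\epsilon)\big)\ \text{LMO calls}.$$
*Its output has primal gap at most $6(1+\kappa)\epsilon$. For $\epsilon=0$, either it reaches $x^\star$, or its iterates and primal gaps converge with Q-order at least $1+\nu$.*

## 4 Conclusion and Future Work

**Conclusion.** For Lipschitz Hessians, the optimal second-order complexity is attainable over every compact convex set with the LMO budget of the classical FW method. Local superlinear convergence likewise does not require a worse dependence of the LMO count on $\epsilon$.

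**Future Work.** When $\mu$ is unknown, Theorem 7 loses $\kappa$-dependent factors in the final accuracy and in the LMO count. We do not know whether these losses are necessary. Our constants refer to a fixed Euclidean norm, and we have not pursued the faster LMO rates available on polytopes or strongly convex sets. A numerical study also remains to be done.

## A Proofs of Section 2

### A.1 Proof of Proposition 1

For $\eta>0$, termination and the LMO bound follow from (3).

Let $\eta=0$, so that $\mu>0$. Let $\hat w$ minimize $Q$ over $\mathcal X$, and put $\hat r=\|\hat w-x\|$. If $\hat r=0$, then $G(x)=0$ and the routine stops at once. Otherwise, optimality of $\hat w$ gives
$$\mu\|w-\hat w\|^2\le\langle\nabla Q(w)-\nabla Q(\hat w),w-\hat w\rangle\le G(w)\qquad(w\in\mathcal X).\tag{12}$$
Suppose that $G(w)\le\tau(\hat r/2)$. Since $\tau(\hat r/2)\le\mu\hat r^2/16$, (12) gives $\|w-x\|\ge\hat r/2$, so (4) holds. By (3), the number of LMO calls is at most
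$$3+7LD^2/\tau(\hat r/2).\tag{13}$$

In either case, $\nabla f(y)=\nabla Q(y)+e$. Hence
$$f(y)-f^\star\le\langle\nabla f(y),y-x^\star\rangle-\tfrac\mu2\|y-x^\star\|^2\le G(y)+\|e\|\|y-x^\star\|-\tfrac\mu2\|y-x^\star\|^2\le\Gamma.\qquad\square$$

## B Proofs of Section 3.1

Integrating the Hessian along $[x,y]$ gives, for all $x,y,c\in\mathcal X$,
$$\|\nabla f(y)-\nabla f(x)-\nabla^2f(c)(y-x)\|\le\|y-x\|\min\big\{L,\ H(\|c-x\|+\|y-x\|)^\nu\big\}.\tag{14}$$

### B.1 Proof of Proposition 2

Every point generated by Algorithm 1 is feasible. Since $y-z_i=\gamma_i(w-v_{i-1})$, (14) shows that (6) holds whenever $t\gamma_i\Lambda L\le1/2$. Each backtracking search is therefore finite.

Fix any $m$ such that iteration $m$ is executed. Unless indicated otherwise, sums run over $1\le i\le m$. Since $\sum_{i<m}t_i<3$, $t_i\le\gamma_i\le1$ and $\gamma_{i+1}\le2t_i$, we have
$$\sum t_i<4,\qquad\sum\gamma_i\le7,\qquad\sum\xi_i\le R^2/4.\tag{15}$$
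Write $r_i=\|w_i-v_{i-1}\|$ and $a_i=t_i\Lambda$.

**Step 1: the potential inequality.** Let $e_i=\nabla f(y_i)-\nabla f(z_i)-\nabla^2f(z_i)(y_i-z_i)$. For $u\in\mathcal X$, the FW stopping conditions for $w_i$ and $v_i$ give
$$\begin{aligned}\langle a_i(\nabla f(y_i)-e_i)+w_i-v_{i-1},\,w_i-v_i\rangle&\le\xi_i,\\ \langle a_i\nabla f(y_i)+v_i-v_{i-1},\,v_i-u\rangle&\le\xi_i .\end{aligned}$$
We add these and use the identity
$$\langle w_i-v_{i-1},w_i-v_i\rangle+\langle v_i-v_{i-1},v_i-u\rangle=\tfrac12\big(r_i^2+\|w_i-v_i\|^2+\|v_i-u\|^2-\|v_{i-1}-u\|^2\big).$$
By (6) and Young's inequality, $a_i\langle e_i,w_i-v_i\rangle\le r_i^2/8+\|w_i-v_i\|^2/2$. Thus
$$a_i\langle\nabla f(y_i),w_i-u\rangle+\tfrac38r_i^2\le\tfrac12\|v_{i-1}-u\|^2-\tfrac12\|v_i-u\|^2+2\xi_i.\tag{16}$$

Next, $w_i=y_i+\frac{1-\gamma_i}{\gamma_i}(y_i-\bar x_{i-1})$. By convexity,
$$\begin{aligned}a_i\langle\nabla f(y_i),w_i-u\rangle&\ge a_i\big(f(y_i)-f(u)\big)+\frac{a_i(1-\gamma_i)}{\gamma_i}\big(f(y_i)-f(\bar x_{i-1})\big)\\&\ge a_i\big(f(\bar x_m)-f(u)\big)-\Lambda\big(f(\bar x_{i-1})-f(\bar x_i)\big).\end{aligned}$$
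The second line uses $f(y_i)\ge f(\bar x_i)$, the monotonicity of $f(\bar x_i)$ and $a_i\le\gamma_i\Lambda$. Substituting into (16), summing and applying (15), we obtain
$$\Lambda\Big(\sum t_i\Big)\big(f(\bar x_m)-f(u)\big)+\tfrac38\sum r_i^2\le\Lambda\big(f(x)-f(\bar x_m)\big)+\tfrac12\|x-u\|^2+\tfrac12R^2.\tag{17}$$
The right side is nonnegative, so (17) implies (7) once $\sum t_i\ge3$. For every executed $m$, the choice $u=x^\star$ gives
$$\sum r_i^2\le16\rho^2/3.\tag{18}$$

**Step 2: rejected trials.** Let $J$ be the set of iterations $i\le m$ with at least one rejection. For $i\in J$, let $w_i'$ be the trial point at $t=2t_i$. Put $d=w_i-v_{i-1}$, $d'=w_i'-v_{i-1}$ and $r_i'=\|d'\|$.

The map $g(w)=\nabla f(z_i)+\gamma_i\nabla^2f(z_i)(w-v_{i-1})$ is monotone. The stopping conditions of the two trials give
$$\langle a_ig(w_i)+d,\,d-d'\rangle\le\xi_i,\qquad\langle2a_ig(w_i')+d',\,d'-d\rangle\le\xi_i .$$
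Adding twice the first to the second and using monotonicity yields
$$\|d'\|^2-3\langle d,d'\rangle+2\|d\|^2\le3\xi_i.$$
Since $3\langle d,d'\rangle\le\frac12\|d'\|^2+\frac92\|d\|^2$, it follows that $(r_i')^2\le5r_i^2+6\xi_i$. By (15) and (18),
$$\sum_{i\in J}(r_i')^2\le36\rho^2.\tag{19}$$
The failure of (6) at $t=2t_i$, together with (14), implies $r_i'>0$ and
$$t_i^{-1}\le4\Lambda\min\{L\gamma_i,\ H\gamma_i^{1+\nu}(r_i')^\nu\}\qquad(i\in J).\tag{20}$$

**Step 3: negative moments of the stepsizes.** For $b\in[2/5,1]$, let $W_b=\sum t_i^{-b}$. If $i\notin J$, then $t_i=1$ or $t_i=2t_{i-1}$. By (15), $t_i=1$ occurs at most three times. Hence
$$W_b\le3+\sum_{i\in J}t_i^{-b}+2^{-b}W_b,\qquad\text{and so}\qquad W_b\le15+5\sum_{i\in J}t_i^{-b}.$$
For $b=1$, (15) and (20) give $\sum_{i\in J}t_i^{-1}\le28\Lambda L$.

Now take $b=\beta:=2/(2+3\nu)$, for which $\beta(1+\nu)+\beta\nu/2=1$. By (20) and Hölder's inequality,
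$$\sum_{i\in J}t_i^{-\beta}\le(4\Lambda H)^\beta\Big(\sum_{i\in J}\gamma_i\Big)^{\beta(1+\nu)}\Big(\sum_{i\in J}(r_i')^2\Big)^{\beta\nu/2}.$$
Using (15) and (19), we conclude that
$$W_1=O(1+\Lambda L),\qquad W_\beta=O\big(1+(\Lambda H\rho^\nu)^\beta\big).\tag{21}$$

**Step 4: SO calls.** Hölder's inequality and (15) give
$$m\le\Big(\sum t_i\Big)^{b/(1+b)}W_b^{1/(1+b)}\le2W_b^{1/(1+b)}.$$
By (21), this bounds every executed index, so the routine terminates.

Iteration $i$ has $j_i=\log_2(\gamma_i/t_i)$ rejections. Since $\gamma_1=1$ and $\gamma_i\le2t_{i-1}$, the total number of trials is
$$\sum(1+j_i)\le2m+\log_2(1/t_m)\le2m+b^{-1}\log_2W_b=O\big(W_b^{1/(1+b)}\big).$$
The routine makes one SO call at each $z_i$ and one per trial. Taking $b=1$ and $b=\beta$, and noting that $\beta/(1+\beta)=\alpha$, proves the SO bound.

**Step 5: LMO calls.** By (3) and $R\le D$, a trial with parameter $t$ in iteration $i$ costs
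$$O\Big(\frac{D^2}{R^2}\Big(\frac1{\gamma_i}+t\Lambda L\Big)\Big)$$
LMO calls. Computing $v_i$ costs $O(D^2/(R^2\gamma_i))$.

The trial parameters in iteration $i$ sum to at most $2\gamma_i$. Moreover, $(1+j_i)/\gamma_i\le2^{j_i}/\gamma_i=1/t_i$. By (15) and (21), the total cost is
$$O\Big(\frac{D^2}{R^2}\Big(W_1+\Lambda L\sum\gamma_i\Big)\Big)=O\Big(\frac{D^2}{R^2}+\frac{LD^2}{\Delta}\Big).\qquad\square$$

### B.2 Proof of Lemma 3

Put $B=\nabla^2f(c)$, $r=\|y-x\|$ and $e^\star=\nabla f(x^\star)-\nabla f(x)-B(x^\star-x)$. Then
$$\nabla Q(y)=\nabla f(x^\star)-e^\star+B(y-x^\star).$$
Take the inner product with $y-x^\star$ and use $\langle\nabla f(x^\star),y-x^\star\rangle\ge0$. This gives $\mu\|y-x^\star\|^2\le G(y)+\|e^\star\|\|y-x^\star\|$, and therefore
$$\|y-x^\star\|\le\sqrt{G(y)/\mu}+\|e^\star\|/\mu.\tag{22}$$
Note that (22) uses neither the stopping test nor the hypotheses involving $\rho$.

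By the definition of $\rho_*$, we have $H\rho^\nu/\mu\le(\rho/\rho_*)^\nu\le1$. Thus (14) gives $\|e^\star\|\le2\mu\rho$. Since $\tau(r)\le\mu r^2/4$, the test (4) gives $\sqrt{G(y)/\mu}\le\max\{\rho,r/2\}$. Hence $r\le3\rho+\max\{\rho,r/2\}$, which implies $r\le6\rho$.

Using $r\le D$, $s\ge2\nu$ and (14), we obtain
$$\tau(r)\le324\mu\rho^2(\rho/\rho_*)^{2\nu},\qquad\frac{\|e\|^2}{2\mu}\le\frac{(42H\rho^{1+\nu})^2}{2\mu}\le882\mu\rho^2(\rho/\rho_*)^{2\nu}.\tag{23}$$
Finally, $\Gamma\le\eta+\tau(r)+\|e\|^2/(2\mu)$ and $324+882\le2^{11}$. $\square$

### B.3 Proof of Theorem 4

Proposition 1 gives $f(x_0)-f^\star\le\Delta_0$. Suppose that $f(x_k)-f^\star\le\Delta_k$. Then $\|x_k-x^\star\|\le R_k$. An accepted Newton step preserves the bound by Proposition 1. Otherwise Proposition 2 applies with $\rho=R_k$, and (7) with $u=x^\star$ gives
$$4\big(f(x_{k+1})-f^\star\big)\le f(x_k)-f^\star+\Delta_k\le2\Delta_k .$$
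In both cases $f(x_{k+1})-f^\star\le\Delta_{k+1}\le\Delta_k/2$. Also, (4), (5) and (14) give
$$\Delta_0\le\epsilon/4+\mu D^2/4+\min\{HD^{2+\nu},LD^2\}.\tag{24}$$

For the counts, let $\epsilon>0$ and let $K$ be the terminal index. Initialization costs $O(1)$ SO calls and $O(1+LD^2/\epsilon)$ LMO calls, so we may assume $K\ge1$. Then
$$K\le\ell,\qquad\Delta_k>2^{K-1-k}\epsilon\quad(k<K).\tag{25}$$

**(a)** We have $1/\eta_k\le4/\Delta_k+4/(\ell\epsilon)$ and $D^2/R_k^2\le1+LD^2/\Delta_k$. By Propositions 1 and 2, iteration $k$ makes
$$O\Big(1+\frac{LD^2}{\Delta_k}+\frac{LD^2}{\ell\epsilon}\Big)$$
LMO calls. By (25), the sum is $O(\ell+LD^2/\epsilon)$. By (24), $\ell=O(1+LD^2/\epsilon)$.

**(b)** Here $R_k=D$, so iteration $k$ makes
$$O\big(1+\min\{(HD^{2+\nu}/\Delta_k)^\alpha,\sqrt{LD^2/\Delta_k}\}\big)$$
SO calls. By (25) and $\alpha\ge2/7$, each of the two expressions sums geometrically. By (24),
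$$K=O\big(\log(2+\min\{HD^{2+\nu},LD^2\}/\epsilon)\big),$$
which is absorbed in the stated bound.

**(c)** The estimates (26)–(28) below also hold for $\epsilon=0$. Since $\Delta_0>\epsilon$, (24) gives
$$\Delta_0\le2(1+\kappa)\mu D^2,\qquad\text{and hence}\qquad K_*=O\big(\nu^{-1}\log(2+\kappa)\big).\tag{26}$$
At a nonterminal iteration $k\ge K_*$, we have $\Delta_k\le\bar\Delta$. Therefore $\mu R_k^2=2\Delta_k$ and
$$(R_k/\rho_*)^{2\nu}=(\Delta_k/\Delta_*)^\nu\le2^{-14}.\tag{27}$$
Lemma 3 with $\rho=R_k$ yields
$$\Gamma\le\eta_k+\frac{\Delta_k}{4}\Big(\frac{\Delta_k}{\bar\Delta}\Big)^\nu\le\frac{\Delta_k}2.\tag{28}$$
Thus $\mathtt{Halve}$ is called only for $k<K_*$.

*Cost before $K_*$.* Put $\zeta_k=2\Delta_k/(\mu D^2)$ and $\Lambda_k=R_k^2/\Delta_k$. Then
$$\Lambda_kHR_k^\nu=2\kappa\min\{\zeta_k^{-1},\zeta_k^{\nu/2}\},\qquad\Lambda_kL\le2L/\mu .$$
Since $\zeta_{k+1}\le\zeta_k/2$, summing separately over $\zeta_k\ge1$ and $\zeta_k<1$ gives
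$$\sum_k(\Lambda_kHR_k^\nu)^\alpha=O(\kappa^\alpha/\nu).$$
By Proposition 2, the iterations before $K_*$ make
$$O\big(\min\{K_*+\kappa^\alpha/\nu,\ K_*\sqrt{L/\mu}\}\big)$$
SO calls.

*Cost from $K_*$ on.* Each of these iterations makes $O(1)$ SO calls. Put $b_k=\log_2(\bar\Delta/\Delta_k)\ge0$. As long as $\Delta_{k+1}>\ell\epsilon$, we have $\eta_k\le\Delta_{k+1}/4$, so (28) implies
$$b_{k+1}\ge1+(1+\nu)b_k .$$
During this phase $b_{k+1}\le\log_2(\mu D^2/\epsilon)$. It therefore lasts $O(\nu^{-1}\log\log(3+\mu D^2/\epsilon))$ iterations.

Once $\Delta_k\le\ell\epsilon$, at most $\lceil\log_2\ell\rceil$ iterations remain. By (26), this number is
$$O\big(\log(2+\kappa)+\log\log(3+\mu D^2/\epsilon)\big).$$
Adding the costs and using $\log(2+\kappa)=O(1+\kappa^\alpha)$ proves (c). $\square$

## C Proofs of Section 3.2

### C.1 Proof of Theorem 5

The bound on $K_*$ and the acceptance of Newton steps follow from (26) and (28). For a nonterminal $k\ge K_*$, apply Lemma 3 with
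$$\rho=\max\{\|x_k-x^\star\|,\sqrt{\eta_k/\mu}\}\le R_k .$$
If the first term attains the maximum, (8) follows directly. Otherwise (27) gives $\Gamma\le2\eta_k\le\ell\epsilon/2$, and (8) holds again. Combining (8) with $\frac\mu2\|x-x^\star\|^2\le f(x)-f^\star$ gives (9).

For (10), let $\epsilon=0$ and $s=2\nu$. Consider any Newton call, with $\hat r$ as in Appendix A and $r=\|y-x\|$. If $\hat r=0$, then $\Gamma=0$. Otherwise (4) and (12) give $r\le\hat r+r/2$, so $r\le2\hat r$. By (14),
$$\Gamma\le\tau(r)+\frac{H^2r^{2+2\nu}}{2\mu}=(1+2\kappa^2)\tau(r)\le256(1+2\kappa^2)\tau(\hat r/2).$$
By (13) and $\tau(\hat r/2)\le LD^2$, the LMO count of this call multiplied by $\Gamma$ is $O((1+\kappa^2)LD^2)$.

By (24), $\Delta_j=O(LD^2)$, so a call to $\mathtt{Halve}$ in iteration $j$ costs $O(LD^2/\Delta_j)$. Since $\Delta_{j+1}=\min\{\Gamma,\Delta_j/2\}$, we obtain
$$(T_j-T_{j-1})\Delta_j=O\big((1+\kappa^2)LD^2\big)\qquad(j\ge0),$$
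where $T_{-1}=0$. Summing over $j\le k$ with $\Delta_k\le2^{j-k}\Delta_j$ proves (10). $\square$

### C.2 Proof of Theorem 6

The anchors (11) satisfy $\|c_k-x_k\|\le R_k$. For $\epsilon>0$, computing $p_k$ adds at most $3+7LD^2/\eta_k$ LMO calls and no SO call. Hence Theorem 4 remains valid.

Let $\epsilon=0$. By (28), all Newton steps with $k\ge K_*$ are accepted. For $k>K_*$, the only new evaluations are thus $\nabla^2f(c_k)$ and $\nabla f(x_{k+1})$.

Assume that the run is infinite, and put $\delta_k=\|x_k-x^\star\|\to0$. For the rest of this proof, $O(\cdot)$ may depend on the problem but not on $k$.

Consider a Newton solve at $x_k$ with any anchor, with output $y$ and $r=\|y-x_k\|$. By (14) and (22), $r\le\delta_k+r/2+L\delta_k/\mu$, so $r=O(\delta_k)$. In particular, $\|c_k-x^\star\|=O(\delta_k)$. Since $s=4$, (4) and (22) give
$$\|y-x^\star\|\le\|e^\star\|/\mu+O(\delta_k^3).\tag{29}$$

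For the anchor $c_{k-1}$, (14) and (29) yield
$$\|p_k-x^\star\|=O\big(\delta_k(\delta_k+\delta_{k-1})\big).\tag{30}$$
For large $k$, this implies $\|p_k-x_k\|\le2\delta_k\le2R_k$. Hence $c_k=(x_k+p_k)/2$.

Put $d=x^\star-x_k$ and $z=(x_k+x^\star)/2$. Then
$$\nabla f(x^\star)-\nabla f(x_k)-\nabla^2f(z)d=\int_{-1/2}^{1/2}\big(\nabla^2f(z+td)-\nabla^2f(z)-t\nabla^3f(z)[d]\big)d\;\mathrm dt ,$$
and the right side has norm $O(\delta_k^{2+\sigma})$. Also $\|c_k-z\|=\|p_k-x^\star\|/2$. For the anchor $c_k$, it follows that
$$\|e^\star\|\le O(\delta_k^{2+\sigma})+\tfrac12H\delta_k\|p_k-x^\star\|.$$
By (29) and (30), there is $C\ge1$ such that, for large $k$,
$$\delta_{k+1}\le C\big(\delta_k^{2+\sigma}+\delta_k^2\delta_{k-1}\big).$$

The numbers $\psi_k=2C\delta_k$ then satisfy $\psi_{k+1}\le\max\{\psi_k^{2+\sigma},\psi_k^2\psi_{k-1}\}$. Choose a large $k_0$ with $\psi_{k_0}\le2^{-1}$ and $\psi_{k_0+1}\le2^{-q}$. Since $q\le2+\sigma$ and $q^2\le2q+1$, induction gives $\psi_{k_0+j}\le2^{-q^j}$ for all $j\ge0$. $\square$

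## D Proofs of Section 3.3

### D.1 Proof of Theorem 7

Call the execution with one value of $\hat\mu$ a *run*. Put $\omega=\hat\mu/\mu$ and $h_k=f(x_k)-f^\star$. Assumption H gives $\omega\le1+\kappa$, and (2) gives $\hat\mu\le L$.

Since $\eta_k\le\Delta_k$, the additional stopping requirement does not change the LMO bound of Proposition 1. If $\eta_k=0$, termination follows from (12) as before, because any sufficiently small gap passes both tests.

If $\omega\le1$, then (2) holds with $\hat\mu$. The proofs of Theorem 4 and (9) apply, and no restart occurs. Such a run has $\omega>1/2$, so $\kappa$ changes by a factor of at most two. In particular, there are $O(\log(2+\kappa))$ runs. It remains to analyze a run with $\omega>1$.

**Step 1: $h_k\le6\omega\Delta_k$ throughout the run.** After initialization or an accepted Newton step, the proof of Proposition 1 bounds the primal gap by $\omega\Gamma$.

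Consider a call to $\mathtt{Halve}$ that causes no restart, so that $f(x_k)-f(x_{k+1})\le\Delta_k$. By (7),
$$f(x_k)-f(u)\le5\Delta_k/3\qquad\text{for all }u\in\mathcal X\text{ with }\|u-x_k\|\le R_k .$$
If $\|x_k-x^\star\|\le R_k$, this gives $h_k\le5\Delta_k/3$.

Otherwise $R_k<D$, so $R_k^2=2\Delta_k/\hat\mu$. Take $u$ on $[x_k,x^\star]$ at distance $R_k$ from $x_k$. Convexity and $\|x_k-x^\star\|^2\le2h_k/\mu$ give
$$h_k\le\frac{5\Delta_k}{3}\,\frac{\|x_k-x^\star\|}{R_k}\le\frac53\sqrt{\omega\Delta_kh_k}.$$
In both cases $h_{k+1}\le h_k\le3\omega\Delta_k=6\omega\Delta_{k+1}$. This proves the claim, and with it the stated output accuracy.

**Step 2: cost of the halving steps.** Put $\zeta_k=2\Delta_k/(\mu D^2)$. By Step 1, Proposition 2 applies with $\rho^2=6\omega D^2\min\{1,\zeta_k\}$. Moreover,
$$\Lambda_k=\frac2\mu\min\{\zeta_k^{-1},\omega^{-1}\}\le\frac2\mu\,\omega^{-3/4}\min\{1,\zeta_k^{-1/4}\}.$$
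Hence
$$\Lambda_kH\rho^\nu\le5\kappa\,\omega^{-1/4}\min\{\zeta_k^{-1/4},\zeta_k^{\nu/2}\}.$$
The $\alpha$th powers sum to $O(\nu^{-1}\kappa^\alpha\omega^{-\alpha/4})$ within the run. Since $\omega$ halves at each restart, they sum to $O(\kappa^\alpha/\nu)$ over all runs with $\omega>1$.

**Step 3: number of iterations.** Put $\bar\Delta_\omega=(36\omega^3)^{-1/\nu}\bar\Delta$, and suppose that $\Delta_k\le\bar\Delta_\omega$. Then $\rho=\sqrt{12\omega\Delta_k/\mu}$ satisfies $\|x_k-x^\star\|\le\rho\le\rho_*$.

The additional test gives $G(y)\le\Delta_k\le\mu\rho^2$, so (14) and (22) imply $r=\|y-x_k\|\le6\rho$. Replacing $\mu$ by $\hat\mu$ multiplies $\tau$ by $\omega$ and does not increase the second term of (5). The estimates (23) therefore give
$$\Gamma\le\eta_k+2^{11}\omega\mu\rho^2(\rho/\rho_*)^{2\nu}\le\eta_k+\frac{\Delta_k}{4}\Big(\frac{\Delta_k}{\bar\Delta_\omega}\Big)^\nu .$$
This is (28) with $\bar\Delta_\omega$ in place of $\bar\Delta$. From this point on, every Newton step is accepted and no restart occurs.

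Inequality (24), with $\hat\mu\le(1+\kappa)\mu$ in place of $\mu$, still gives $\Delta_0\le2(1+\kappa)\mu D^2$ whenever $\Delta_0>\epsilon$. Each run thus ends or reaches $\bar\Delta_\omega$ within $O(\nu^{-1}\log(2+\kappa))$ iterations. Over all runs, these iterations number
$$O\big(\nu^{-1}\log^2(2+\kappa)\big)=O\big(\nu^{-1}(1+\kappa^\alpha)\big).$$
The remaining iterations of the last run are counted exactly as in Appendix B.3. Together with Step 2, this proves the SO bound.

The proof of Theorem 4(a) uses the guess only through $\hat\mu\le L$. Each run therefore makes $O(1+LD^2/\epsilon)$ LMO calls, which proves the LMO bound.

**Step 4: local order.** Let $\epsilon=0$ and suppose that the last run is infinite. By Step 3, its step lengths $r$ tend to zero, so eventually $\tau(r)\le\mu r^2/4$. The proof of Lemma 3 then applies with $\rho=\|x_k-x^\star\|$ and an extra factor $\omega$ in its conclusion. Hence
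$$h_{k+1}\le\omega\Gamma\le2^{11}\omega^2\mu\rho_*^{-2\nu}\|x_k-x^\star\|^{2+2\nu}.$$
Strong convexity now gives Q-order at least $1+\nu$ for both the iterates and the primal gaps. $\square$
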